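# THE MINIMAX EXPONENT FOR FINITE-VARIANCE FUNCTIONALS UNDER DOUBLE CENSORING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the estimation of $E\phi(X,Y)$ when $Y$ is doubly censored by a pair $L\le R$ independent of $(X,Y)$, and $Y,L,R$ have continuous laws. Let $G(t)=P(L\le t\le R)$. If $G$ is known, the condition $E[\phi^2/G(Y)]<\infty$ gives the rate $n^{-1/2}$. We show that this rate is lost when $G$ is unknown. With bounds on $E[\phi^2/G(Y)]$ and on $E[G(Y)^{-\alpha}]$, $\alpha\ge0$, the minimax exponent for the hardest $\phi$ is $(1+\alpha)/(3+2\alpha)$. In particular, it is $1/3$ under the variance condition alone.

The inverse probability weights given by Turnbull's maximum likelihood estimator attain this exponent for every $\alpha$. Their worst-case risk is optimal up to a constant among plug-in estimators based on a nonnegative measure, and up to a logarithmic factor among all estimators. Moreover, no estimator of $E\sin Y$ is $\sqrt n$-consistent at every law satisfying the variance condition.

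## 1. INTRODUCTION

Let $X$ be a covariate with values in any measurable space, and let $Y$ and $L\le R$ be real random variables. The data are $n$ independent copies of $(X,Z,\delta)$, where $(Z,\delta)$ equals $(Y,1)$ if $L\le Y\le R$, $(R,2)$ if $Y>R$, and $(L,3)$ if $Y<L$. Write $F,A,B$ for the distribution functions of $Y,L,R$, and put $G(t)=P(L\le t\le R)$. We wish to estimate $E\phi(X,Y)$ for a given function $\phi$ such that
$$\sigma^2(\phi):=E\left[\frac{\phi^2(X,Y)}{G(Y)}\right]<\infty\qquad(0/0=0).\tag{1}$$

If the censoring is independent and $G$ is known, one can use the weights
$$W_i^*=\frac{1_{\{\delta_i=1\}}}{nG(Z_i)}.$$
The sum $\sum_iW_i^*\phi(X_i,Z_i)$ is then unbiased, with variance at most $\sigma^2(\phi)/n$.

When $G$ is unknown, let $\nu_n$ be the maximum likelihood estimator of [(Turnbull, 1974)], that is, a probability measure maximizing
$$\prod_{\delta_i=1}\nu\{Z_i\}\prod_{\delta_i=2}\nu(Z_i,\infty)\prod_{\delta_i=3}\nu(-\infty,Z_i).$$
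The factors of the maximal product are unique, by strict concavity of the logarithm. The associated estimator of $G$ is
$$G_n(t)=1-\frac1n\sum_{\delta_i=2,\,Z_i<t}\frac1{\nu_n(Z_i,\infty)}-\frac1n\sum_{\delta_i=3,\,Z_i>t}\frac1{\nu_n(-\infty,Z_i)},$$
and we set
$$W_i=\frac{1_{\{\delta_i=1\}}}{nG_n(Z_i)},\qquad T_n(\phi)=\sum_{i=1}^nW_i\,\phi(X_i,Z_i).$$
Sums of this type underlie the conditional density and mode estimators of [(Benchoulak et al.)]. That work establishes consistency, without rates, on compact sets where $G$ stays away from zero. Our aim is to find the price of estimating the weights when $G$ may be arbitrarily small.

For the survival function under double censoring, consistency is due to [(Chang and Yang, 1987)]. Weak convergence at the rate $n^{-1/2}$ was obtained in [(Chang, 1990)] and [(Gu and Zhang, 1993)], under further conditions on the censoring law. For general integrals, much more is known under right censoring. There, for functions of $Y$, condition (1) alone gives a central limit theorem for the Kaplan–Meier integral; see [(Yang, 1994)] and [(Akritas, 2000)]. Covariates are treated in [(Stute, 1996)] under an additional condition.

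One might expect (1) to suffice under double censoring as well, since the censoring law factors out of the likelihood. We prove that it does not, whatever the estimator, and we identify the exponent that replaces $1/2$. Unattainable information bounds were found in other models by [(Ritov and Bickel, 1990)]. A gap between known and unknown weights appears in [(Robins and Ritov, 1997)], where the weights depend arbitrarily on covariates. The gap found here occurs in Turnbull's original model, with no covariate at all.

The upper bound rests on a barrier argument, which shows that the estimators of $F$ and $G$ cannot both be far from the truth at the same point. The lower bounds rest on a submodel in which a linear functional of $F$ behaves like a sum of positive parts of observable parameters. To this submodel we apply the moment matching method of [(Lepski et al., 1999)] and [(Cai and Low, 2011)].

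## 2. HYPOTHESES AND RESULTS

We use the following hypotheses.

$H_1$: The distribution functions $F$, $A$ and $B$ are continuous.

$H_2$: The pair $(L,R)$ is independent of $(X,Y)$.

$H_3$: $G(t)>0$ whenever $0<F(t)<1$.

For $\alpha\ge0$, put
$$\Lambda_\alpha=E[G(Y)^{-\alpha}],\qquad \gamma=\frac{1+\alpha}{3+2\alpha},$$
with $\Lambda_0=1$. The upper bound does not require the identifiability hypothesis $H_3$.

**Theorem 1.** *Under $H_1$ and $H_2$, for every $n\ge1$, every $\alpha\ge0$ with $\Lambda_\alpha<\infty$ and every $\phi$ satisfying (1),*
$$E\sum_{i=1}^n|W_i-W_i^*|\,|\phi(X_i,Z_i)|\le C_\alpha\,\sigma(\phi)\,\Lambda_\alpha^{1/(6+4\alpha)}\,n^{-\gamma},$$
*where $C_\alpha$ depends only on $\alpha$. A bound of the same form holds for $E|T_n(\phi)-E\phi(X,Y)|$. In particular, this error is at most $C\sigma(\phi)n^{-1/3}$ for an absolute constant $C$.*

Let $\mathcal P_\alpha$ be the set of laws of $(X,Y,L,R)$ satisfying $H_1$–$H_3$ and $\Lambda_\alpha\le2$. The last condition is void when $\alpha=0$.

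**Theorem 2.** *Let $\alpha\ge0$ and $\phi(y)=y\sin y$. If $\alpha\le1$, one may also take $\phi(y)=\sin y$. Let $(\tilde T_n)$ be any sequence of estimators.*

*(i) There are $c_\alpha>0$ and $n_\alpha$, depending only on $\alpha$, such that for $n\ge n_\alpha$,*
$$\sup_{P\in\mathcal P_\alpha,\ \sigma(\phi)\le1}P\big(|\tilde T_n-E\phi(Y)|\ge c_\alpha(n\ln n)^{-\gamma}\big)\ge\frac14 .$$

*(ii) For every positive sequence $\omega_n\to0$, there is a single law $P\in\mathcal P_\alpha$ with $\sigma(\phi)\le1$ such that*
$$\limsup_{n\to\infty}P\big(|\tilde T_n-E\phi(Y)|\ge\omega_n(n\ln n)^{-\gamma}\big)\ge\frac14 .$$

Since $\gamma<1/2$, no inverse moment of $G(Y)$ of fixed order restores $\sqrt n$-consistency over the whole class. The logarithm disappears if all integrals are estimated from one nonnegative measure, as happens for any system of nonnegative weights.

**Theorem 3.** *Let $\alpha\ge0$. There are $c_\alpha,C_\alpha>0$ such that, for all large $n$,*
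$$c_\alpha n^{-\gamma}\le\inf_{\tilde\nu_n}\ \sup_{P\in\mathcal P_\alpha}\ \sup_{\sigma(\phi)\le1}E\left|\int\phi\,d\tilde\nu_n-E\phi(Y)\right|\le C_\alpha n^{-\gamma}.$$
*Here $\tilde\nu_n$ ranges over finite nonnegative measures computed from the sample, and $\phi$ over bounded measurable functions of $y$. The upper bound is attained by the measure with mass $W_i$ at $Z_i$.*

**Remark 1.** Let $f_n(y|x)$ be the conditional density estimator of [(Benchoulak et al.)], computed from the maximum likelihood solution of the self-consistency equations. Its weights are $W_i/(1+W_i)$. Let $f_n^*(y|x)$ be the same estimator with the true $G$, and let $f_{X,n}$ be the kernel density estimator of $X$ in their denominator. Since $w\mapsto w/(1+w)$ is 1-Lipschitz on $[0,\infty)$, Theorem 1 with $\phi=1$ and $\alpha=1$ gives, under $H_1$ and $H_2$,
$$E\iint_{\mathbb R^2}|f_n(y|x)-f_n^*(y|x)|\,f_{X,n}(x)\,dx\,dy\le C\Lambda_1^{3/5}n^{-2/5}.$$
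This holds for all bandwidths, including data-driven ones.

**Remark 2.** For unrestricted estimators, a factor $(\ln n)^\gamma$ remains between our bounds. The functions in our lower bounds oscillate, and we claim no such obstruction for monotone $\phi$.

## 3. PROOFS

Let $Q_j(r)=P(Z\le r,\delta=j)$. Under $H_1$ and $H_2$,
$$G=A-B,\qquad dQ_1=G\,dF,\qquad dQ_2=(1-F)\,dB,\qquad dQ_3=F\,dA.\tag{2}$$
We identify distribution functions with the measures they define.

### 3.1. Proof of Theorem 1

In this subsection, $C$ and $c$ are positive absolute constants.

The $Z_i$ are almost surely distinct, and we may take $\nu_n$ with finite support. It has no atom at a censored value, since moving that atom slightly would increase the likelihood. Differentiating the log-likelihood toward a point mass at $r$ gives $G_n(r)\ge1/(n\nu_n\{r\})$ if $r$ is an uncensored value, and $G_n(r)\ge0$ otherwise. Equality holds at every atom of $\nu_n$. These are the usual optimality conditions; see [(Mykland and Ren, 1996)].

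To study one weight, fix $t$ with $G(t)>0$ and adjoin the observation $(t,1)$ to a sample of size $n$. Let $\hat F$ be the distribution function of the resulting estimator, and let $\hat G$ be the right-continuous version of $\frac{n+1}nG_{n+1}$. Let $Q_{jn}$ be the empirical version of $Q_j$ based on the $n$ random observations. Define $d\hat B=dQ_{2n}/(1-\hat F)$ and $d\hat A=dQ_{3n}/\hat F$. Then
$$\hat G\ge0,\qquad d\hat G=d\hat A-d\hat B,\qquad \hat G\,d\hat F=dQ_{1n}\ \text{ off }t,\qquad \hat G(t)\hat F\{t\}=\frac1n,\tag{3}$$
and $\hat F$ and $\hat G$ have no common jump. Put
$$U=\hat F-F,\qquad V=G-\hat G,\qquad \rho(t)=\frac{G(t)}{\hat G(t)},\qquad dM=\frac{dA}F+\frac{dB}{1-F}.$$

**Lemma 1.** *If $|g|\le1$, $s\in\mathbb R$ and $x>0$, then outside an event of probability at most $2e^{-x/4}$,*
$$\Sigma(r):=n\int_{(s,r]}g\,d(Q_{jn}-Q_j)\le x+2n\int_s^rg^2\,dQ_j\qquad\text{for all }r>s.$$

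*Proof.* We use Le Cam's Poissonization argument; see [(van der Vaart and Wellner, 1996)], Section 3.5. Extend each observation to an independent i.i.d. sequence, and retain the first $N_i$ terms of the $i$th sequence, where the $N_i$ are independent Poisson variables of mean $\ln2$. The retained points form a Poisson process.

Let $\Sigma'(r)$ be the centered sum of $g$ over its points of type $j$ in $(s,r]$. Since $P(N_i\ge1)=1/2$, the conditional expectation of $\Sigma'$ given the original sample is $\Sigma/2$. Since $e^g-1-g\le g^2$, the process $\exp(\Sigma'(r)-n\int_s^rg^2dQ_j)$ is a supermartingale starting at 1. Hence the convex functional
$$\Psi(\Sigma')=\exp\Big(\frac12\sup_{r\ge s}\Big[\Sigma'(r)-n\int_s^rg^2dQ_j\Big]\Big)$$
satisfies $P(\Psi(\Sigma')>y)\le y^{-2}$, and $E\Psi(\Sigma')\le2$. Jensen's inequality gives $E\Psi(\Sigma/2)\le2$, and Markov's inequality finishes the proof. ∎

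**Lemma 2.** *Fix $s\ge t$ and $b,x>0$. Outside an event of probability at most $Ce^{-cnbx}$, the following hold for all $r>s$ and $\varepsilon=\pm1$.*

*(a) If $\varepsilon V\ge b$ on $(s,r)$, then $\varepsilon(U(r)-U(s))\ge-x+\frac14\int_s^r\frac b{G+b}\,dF$.*

*(b) If $\varepsilon U\ge b$ on $(s,r)$, then $\varepsilon(V(r)-V(s))\ge-x$.*

*(c) If $\varepsilon U\ge-b$ and $\min(F,1-F)\ge2b$ on $(s,r)$, then $\varepsilon(V(r)-V(s))\ge-x-3bM(s,r)$.*

*Proof.* For $j=1,2,3$, let $(p_j,\mu_j)$ be $(G,F)$, $(1-F,B)$ and $(F,A)$, and use hats for their estimates. On $(t,\infty)$ we have $dQ_j=p_jd\mu_j$, $dQ_{jn}=\hat p_jd\hat\mu_j$ and $\hat p_j\ge0$. We drop the index $j$.

Let $\kappa=\pm1$, and let $q\ge b/2$ be deterministic and continuous. Suppose that $\kappa(\hat p-q)\ge0$ on $(s,r)$. If $\hat\mu$ has an atom at $r$, this inequality extends to $r$, because $\hat p$ is then continuous there. Thus $\kappa\,d\hat\mu\le\kappa\,dQ_n/q$ on $(s,r]$. By Lemma 1 with $g=\kappa b/(16q)$, outside an event of probability at most $2e^{-nbx/128}$, all such $r$ satisfy
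$$\kappa(\hat\mu-\mu)(s,r]\le\frac x2+\int_s^r\Big[\kappa\Big(\frac pq-1\Big)+\frac{bp}{8q^2}\Big]d\mu.$$
We use three choices of $q$. In each case $p/q\le2$ on $(s,r)$.

- If $\hat p-p\ge b$, take $\kappa=1$ and $q=p+b$. The integrand is at most $-b/(4(p+b))$.
- If $p-\hat p\ge b$, then $p\ge b$. Take $\kappa=-1$ and $q=\max(p-b/2,b/2)$. The same bound holds.
- If $\kappa(\hat p-p)\ge-b$ and $p\ge2b$, take $q=\max(p-\kappa b,b)$. The integrand is at most $3b/p$.

Now $\hat p_j-p_j$ equals $-V,-U,U$ for $j=1,2,3$, while
$$dU=d(\hat\mu_1-\mu_1),\qquad dV=d(\hat\mu_2-\mu_2)-d(\hat\mu_3-\mu_3).$$
Take $\kappa=-\varepsilon$ for $j=1,2$ and $\kappa=\varepsilon$ for $j=3$. The first two choices give (a) and (b), and the third gives (c). ∎

**Lemma 3.** *For $s\ge t$, $u,v>0$ and $\varepsilon=\pm1$,*
$$P\big(\varepsilon U(s)\ge u,\ \varepsilon V(s)\ge v\big)\le Ce^{-cnuv},\tag{4}$$
$$P\big(\varepsilon U(t-)\le-u,\ \varepsilon V(t)\ge v\big)\le Ce^{-cnuv}.\tag{5}$$

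*Proof.* On the event in (4), let $r>s$ be the first point at which $\varepsilon U\le u/2$ or $\varepsilon V\le v/2$. It exists by right continuity, since $U(+\infty)=0$. Apply Lemma 2(a) with $(b,x)=(v/2,u/4)$ and Lemma 2(b) with $(b,x)=(u/2,v/4)$. Outside the exceptional events, we get $\varepsilon U(r)\ge3u/4$ and $\varepsilon V(r)\ge3v/4$, a contradiction. This proves (4).

The reflection $(Y,L,R)\mapsto(-Y,-R,-L)$ preserves the model and the likelihood. It turns $(U(t),V(t))$ into $(-U(t-),V(t))$, which gives (5). ∎

For a Borel set $J$, put
$$\chi(J)=n\int_JE(\rho(t)-1)^2\,G(t)\,dF(t).$$

**Lemma 4.** *We have $E\rho(t)^4\le C$. Moreover, if $J$ is a compact interval with $0<F(J)\le\min_J\min(F,1-F)$, then*
$$\chi(J)\le C+C\int_J\min\Big(nG,\frac{M(J)}G\Big)dF.\tag{6}$$

*Proof.* If $\rho(t)>\lambda\ge2$, then $V(t)\ge G(t)/2$ and, by (3), $U(t)-U(t-)>\lambda/(nG(t))$. So one of $U(t)$ and $-U(t-)$ exceeds $\lambda/(2nG(t))$. Lemma 3 gives $P(\rho(t)>\lambda)\le Ce^{-c\lambda}$, and the first assertion follows.

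Now let $t\in J=[r_0,r_1]$ and $v>0$. Put
$$\Delta(v)=\int_J\frac v{G+v}\,dF,\qquad u=\frac1{64}\min\Big(\Delta(v),\frac v{M(J)}\Big).$$
We claim that
$$P(|V(t)|\ge2v)\le Ce^{-cnuv}.\tag{7}$$
We may assume that $nuv\ge1$ and, by reflection, that $[t,r_1]$ carries at least half of $\Delta(v)$. Each event discarded below has probability at most $Ce^{-cnuv}$.

Suppose that $\varepsilon V(t)\ge2v$. By (5), we may assume $\varepsilon U(t-)>-u$. The jump of $U$ at $t$ is positive, and if $\varepsilon=-1$ it equals $1/(n\hat G(t))\le1/(2nv)\le u$. In both cases $\varepsilon U(t)>-2u$.

Suppose that $r\le r_1$ and that $\varepsilon U>-4u$ and $\varepsilon V>v$ on $(t,r)$. Apply Lemma 2(a) with $(b,x)=(v,u)$, and Lemma 2(c) with $(b,x)=(4u,v/2)$. The latter is allowed because $8u\le F(J)$. We obtain
$$\varepsilon U(r)\ge-3u+\frac14\int_t^r\frac v{G+v}\,dF,\qquad \varepsilon V(r)\ge\frac{3v}2-12uM(J)>v.$$
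The two barriers therefore have no first point of failure in $(t,r_1]$. At $r_1$ we get $\varepsilon U\ge5u$ and $\varepsilon V\ge v$, so (4) proves (7).

Let $v_J$ solve $nv_J\Delta(v_J)=1$, and put $e_J=v_J+\sqrt{M(J)/n}$. For $v=\lambda e_J$ with $\lambda\ge1$, we have $nuv\ge\lambda/64$. Hence $EV(t)^4\le Ce_J^4$. Since $\rho-1=\rho V/G$, the Cauchy–Schwarz inequality and the first assertion give
$$E(\rho(t)-1)^2\le C\min\big(1,e_J^2/G(t)^2\big).$$
Finally, $n\int_J\min(G,v_J^2/G)\,dF\le2nv_J\Delta(v_J)=2$, and (6) follows. ∎

*End of the proof of Theorem 1.* For each power of two $p\in[1/(4n),1/4]$, consider the intervals
$$[F^{-1}(p),F^{-1}(2p)]\quad\text{and}\quad[F^{-1}(1-2p),F^{-1}(1-p)].$$
There are at most $C\ln(en)$ such intervals. Their complement has $F$-measure at most $1/n$, so it contributes at most $C$ to $\chi$.

Each such interval $I$ has $F(I)=p$ and $M(I)\le2/p$. Divide it into $k$ intervals of equal $M$-measure and apply (6) to those of positive $F$-measure. For every $\tau>0$,
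$$\chi(I)\le C\Big[k+\frac1{kp}\int_{I\cap\{G>\tau\}}\frac{dF}G+n\tau F(I\cap\{G\le\tau\})\Big].$$
Optimizing over $k$ gives
$$\chi(I)\le C\Big[1+\Big(\frac1p\int_{I\cap\{G>\tau\}}\frac{dF}G\Big)^{1/2}+n\tau F(I\cap\{G\le\tau\})\Big].\tag{8}$$

Put $\tau_*=(n\Lambda_\alpha)^{-2/(3+2\alpha)}$ and $p_*=\Lambda_\alpha\tau_*^\alpha$, so that $np_*=\tau_*^{-3/2}$.

If $p\le p_*$, take $\tau=(np)^{-2/3}$. Then $\chi(I)\le C(1+(np)^{1/3})$, and the terms $(np)^{1/3}$ sum to at most $C\tau_*^{-1/2}$.

If $p>p_*$, then $\alpha>0$. Take $\tau=\tau_*$ and let $\beta=\min(\alpha,1)$. By Jensen's inequality,
$$\frac1p\int_{I\cap\{G>\tau_*\}}\frac{dF}G\le\tau_*^{\beta-1}\Big(\frac{\Lambda_\alpha}p\Big)^{\beta/\alpha}=\frac1{\tau_*}\Big(\frac{p_*}p\Big)^{\beta/\alpha}.$$
So the square roots in (8) sum to at most $C_\alpha\tau_*^{-1/2}$. By Markov's inequality, the last terms sum to at most $n\tau_*p_*=\tau_*^{-1/2}$. Altogether,
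$$\chi(\mathbb R)\le C_\alpha(n\Lambda_\alpha)^{1/(3+2\alpha)}.$$

Now consider a sample of size $n+1$. Given $(Z_i,\delta_i)=(t,1)$, the variable $nG(Z_i)W_i$ has the law of $\rho(t)$. The variable $1_{\{\delta_i=1\}}\phi(X_i,Z_i)/G(Z_i)$ has second moment $\sigma^2(\phi)$. By exchangeability and the Cauchy–Schwarz inequality,
$$E\sum_{i=1}^{n+1}|W_i-W_i^*|\,|\phi(X_i,Z_i)|\le2\sigma(\phi)\sqrt{\frac{\chi(\mathbb R)}n}+\frac{\sigma(\phi)}n .$$
This proves the first assertion, the case of a single observation being immediate. The second follows from the variance bound for $\sum_iW_i^*\phi(X_i,Z_i)$. ∎

### 3.2. A family of unfavourable laws

Fix $\alpha\ge0$ and an even integer $s\ge2+\alpha$. From now on, $C$ depends only on $\alpha$. A number $\eta\in(0,1/10)$ will be chosen small in terms of $\alpha$, and $C_\eta$ may also depend on $\eta$. The covariate $X$ is taken constant.

**Lemma 5.** *There are $c_0,C_0>0$, depending only on $s$, with the following property. For every integer $D\ge1$, there are finitely supported probability measures $\pi_0,\pi_1$ on $[-D,D]$ whose first $D$ moments agree and which satisfy*
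$$\int x^s\,d(\pi_0+\pi_1)\le C_0,\qquad\int x^+\,d(\pi_1-\pi_0)\ge c_0.$$

*Proof.* Let $K=2(s+2)D$, $\vartheta_k=k\pi/K$ and
$$w(\vartheta)=\Big(\frac{\sin D\vartheta}{D\sin\vartheta}\Big)^{s+2}.$$
The Fourier coefficients of $w$ are nonnegative, sum to 1, and are supported on even frequencies of modulus less than $K/2$. Let $\lambda$ be the signed measure giving mass $(-1)^kw(\vartheta_k)$ to $D\sin\vartheta_k$, for $1\le k\le2K$.

The sum $\sum_k(-1)^ke^{il\vartheta_k}$ equals $2K$ if $l\equiv K\pmod{2K}$, and is zero otherwise. Hence $\lambda$ annihilates polynomials of degree at most $D$. At even $l\neq0$, the Fourier coefficient of $|\sin\vartheta|$ is $-2/(\pi(l^2-1))$. So every contribution to $\int|x|\,d\lambda$ is nonpositive, and the frequency $K$ alone gives
$$\int|x|\,d\lambda\le-\frac D{\pi K}=-\frac1{2\pi(s+2)}.$$
Also,
$$\sum_kw(\vartheta_k)\big(1+(D\sin\vartheta_k)^s\big)\le2\sum_k\min\big(1,(D\sin\vartheta_k)^{-2}\big)\le C.$$
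The even and odd values of $k$ thus carry the same total weight, which lies between 1 and $C$. Normalize these two parts to obtain $\pi_0$ and $\pi_1$, and use $x^+=(x+|x|)/2$. ∎

**One region.** Fix $0<p\le1/8$ and integers $D\ge1$ and $m\ge4D$. Call $x\in[-D,D]^m$ *admissible* if $m^{-1}\sum_ix_i^s\le C_0+2^s$. Define $h,\mu,\tau$ by
$$m\eta h+(m-1)\frac h\eta=p,\qquad\mu=\frac1{2m},\qquad\tau=\frac{\eta h\mu}p.$$
Then $\eta p/2\le mh\le2\eta p$, $hD\le p/2$ and $\eta^2/4\le m^2\tau\le\eta^2$. Define baseline masses
$$d^0_0=d^0_{2m}=p,\qquad d^0_{2i-1}=\eta h\quad(1\le i\le m),\qquad d^0_{2i}=h/\eta\quad(1\le i<m).$$
Put $c_k^0=1-4p+\sum_{l<k}d_l^0$, $y_{2i-1}=0$ and $y_{2i}=hx_i$. For $1\le k\le 2m$, we have $c_k^0\in[1-3p,1-2p]$.

On the simplex $0<F_1<\dots<F_{2m}<1$, consider
$$\mu\sum_{k=1}^{2m}\Big[(c^0_k+y_k)\ln F_k+(1-c^0_k-y_k)\ln(1-F_k)\Big]+\tau\sum_{k=1}^{2m-1}d_k^0\ln(F_{k+1}-F_k)+\tau(F_1-F_{2m}).$$
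This function is strictly concave and tends to $-\infty$ at the boundary. Let $(F_k)$ be its maximizer, and set
$$F_0=1-4p,\quad F_{2m+1}=1-p,\quad d_k=F_{k+1}-F_k,\quad u_k=F_k-c^0_k,\quad v_k=\frac{F_k(1-F_k)}\mu .$$
Put $g_0=g_{2m}=\tau$, and $g_k=\tau d_k^0/d_k$ for $0<k<2m$. The first order conditions are
$$g_k-g_{k-1}=\frac{y_k-u_k}{v_k},\qquad1\le k\le2m.\tag{9}$$

**Lemma 6.** *For admissible $x$, we have $\max_k|u_k|\le hD$, all the $d_k$ are positive, and*
$$\sum_{k=0}^{2m}d_kg_k^{-a}\le C_\eta\,p\,m^{2a}\qquad(0\le a\le s-1),\tag{10}$$
$$\sum_{i=1}^m|d_{2i-1}-hx_i^+|\le C\eta\,mh.\tag{11}$$

*Proof.* For $0<k<2m$, we have $g_k-\tau=-\tau(u_{k+1}-u_k)/d_k$. If $\Theta$ is nondecreasing, summation by parts in (9) therefore gives
$$\sum_{k=1}^{2m}\frac{u_k-y_k}{v_k}\Theta(u_k)=\sum_{k=1}^{2m-1}(g_k-\tau)\big(\Theta(u_{k+1})-\Theta(u_k)\big)\le0.$$
The choice $\Theta(u)=\operatorname{sign}(u)1_{\{|u|>hD\}}$ shows that $|u_k|\le hD$. Thus $d_0,d_{2m}>0$, and $p/(2\mu)\le v_k\le4p/\mu$. The choice $\Theta(u)=u^{s-1}$ and Hölder's inequality then give
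$$\sum_ku_k^s\le8\sum_ky_k^s\le Cmh^s,\qquad\text{and hence}\qquad\sum_ku_k^2\le Cmh^2.\tag{12}$$

For $0<k<2m$, we have $d_kg_k^{-a}=\tau^{-a}d_k^0(d_k/d_k^0)^{1+a}$, with $d_k^0\le2p/m$ and $d_k/d_k^0\le1+|u_{k+1}-u_k|/(\eta h)$. The two end terms total at most $3p\tau^{-a}$. So (12) implies (10).

Next, (9) gives
$$d_{2i-1}-(v_{2i-1}+v_{2i})g_{2i-1}=hx_i+\eta h-v_{2i}g_{2i}-v_{2i-1}g_{2i-2}.$$
Since $v_k\tau\le4\eta h$, the left side is a difference of two positive numbers whose product is at most $8\eta^2h^2$. Its positive part is therefore within $3\eta h$ of $d_{2i-1}$. If $g_{2i-2},g_{2i}\le2\tau$, the right side is within $16\eta h$ of $hx_i$, and so $|d_{2i-1}-hx_i^+|\le19\eta h$.

The inequality $g_{2i}>2\tau$ forces $|u_{2i+1}-u_{2i}|>h/(2\eta)$. By (12), at most $C\eta^2m$ indices remain. By (12) and the Cauchy–Schwarz inequality, they contribute at most $C\eta mh$ to (11). ∎

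Take disjoint nondegenerate compact intervals
$$I_0<J_0<I_1<J_1<\dots<J_{2m}<I_{2m+1}.$$
Let $Y$ have mass $d_k$ spread uniformly on $J_k$, mass $1-4p$ to the left of $I_0$, and mass $p$ to the right of $I_{2m+1}$. Put $(a_0,b_0)=(\tau,0)$, $(a_{2m+1},b_{2m+1})=(0,\tau)$ and
$$a_k=\mu\frac{c^0_k+y_k}{F_k},\qquad b_k=\mu\frac{1-c^0_k-y_k}{1-F_k}\qquad(1\le k\le2m).$$
By (9), $\sum_{l\le k}(a_l-b_l)=g_k$ for $k\le2m$, and the sequences $(a_k)$ and $(b_k)$ have the same sum $z$.

Let $L$ and $R$ have masses $a_k/z$ and $b_k/z$ spread uniformly on $I_k$. Then $A\ge B$, so the quantile coupling has $L\le R$. Call this censoring law $\Gamma_x$. Under it, $G=g_k/z$ on $J_k$, and $G>0$ in the interior of the convex hull of the region.

By (2), the law of $(Z,\delta)$ is uniform within each interval. Multiplied by $z$, its masses are as follows.

| Interval | Type | Mass |
|---|---|---|
| $I_k$, $1\le k\le2m$ | $\delta=3$ and $\delta=2$ | $\mu(c^0_k+y_k)$ and $\mu(1-c^0_k-y_k)$ |
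| $J_k$, $0<k<2m$ | $\delta=1$ | $\tau d_k^0$ |
| $I_0$ and $I_{2m+1}$ | $\delta=3$ and $\delta=2$, respectively | $\tau(1-4p)$ and $\tau p$ |
| $J_0$ and $J_{2m}$ | $\delta=1$ | $\tau(p+u_1)$ and $\tau(p-u_{2m})$ |

In particular, $z=1+\tau(1+u_1-u_{2m})\in[1,2]$. Deleting $u_1$ and $u_{2m}$ from the table and from $z$ changes the law by at most $2\tau hD$ in total variation. We call the result the *simplified law*. Under it, the law of $Z$ does not depend on $x$. The law of $\delta$ given $Z$ depends on $x$ only when $Z$ lies in some $I_{2i}$, $1\le i\le m$, and then
$$P(\delta=3\mid Z)=c^0_{2i}+hx_i.\tag{13}$$

**Assembling the regions.** Place regions $j=1,2,\dots$ from left to right in $(0,\infty)$. Region $j$ has parameters $D_j$, $m_j$ and $p_j=\theta_jm_j^{-2\alpha}$, and an admissible vector $x^{(j)}$. We require that $m_j$ be nondecreasing, $\theta_1\le1/8$ and $\theta_{j+1}\le\theta_j/8$.

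Before region $j$, insert an interval $J_j^*$ on which $Y$ has uniform mass $1-4p_1$ if $j=1$, and $p_{j-1}-4p_j$ otherwise. Let $\Gamma_j^*$ be a censoring law with $R$ uniform on the first interval of region $j$, and $L$ uniform on the last interval of region $j-1$. For $j=1$, let $L$ be uniform on an interval to the left of $J_1^*$.

Choose $w_j>0$ with $w_*:=1-2\sum_jw_j>0$ and $w_*^{-\alpha}\le3/2$. Let $(L,R)$ be independent of $Y$, with law
$$w_*\Gamma_1^*+\sum_{j\ge1}w_j\big(\Gamma_{x^{(j)}}+\Gamma_{j+1}^*\big).$$
Then $H_1$–$H_3$ hold. By (10), $\Lambda_\alpha\le3/2+C_\eta\sum_jw_j^{-\alpha}\theta_j$. We fix the $\theta_j$, in terms of $\alpha$ and $\eta$ only, so small that this is at most 2 and that $C_\eta\sum_jw_j^{-1}\theta_j\le1/2$ in (15) below. All the resulting laws belong to $\mathcal P_\alpha$.

The vector $x^{(j)}$ affects the law of the data only through the component $\Gamma_{x^{(j)}}$. Indeed, $F$ does not depend on $x^{(j)}$ on the windows $[L,R]$ of the other components.

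Finally, suppose that region $j$ has $m^{3+2\alpha}\ge nD$. Then $npD\le m^3$, and so
$$\frac{n\mu h^2D}p\le2\eta^2.\tag{14}$$
Simplifying its component then changes the law of a sample of size $n$ by at most $2n\tau hD\le4\eta^3$ in total variation.

### 3.3. Proof of Theorem 2

Take $n_1<n_2<\cdots$, with $n_1$ large in terms of $\alpha$. Use the construction with
$$D_j=\lceil\ln n_j\rceil,\qquad m_j=\big\lceil(n_jD_j)^{1/(3+2\alpha)}\big\rceil.$$
The function $\phi$ is continuous and takes the values $0$ and $m_j^{\alpha-1}$ at arbitrarily large arguments. We can therefore place the intervals, independently of the vectors $x^{(j)}$, so that in region $j$,
$$\big|\phi-m_j^{\alpha-1}1_{\{k\text{ odd}\}}\big|\le\eta^2m_j^{\alpha-1}\quad\text{on }J_k,$$
and so that $\phi^2/G\le1/2$ on every $J_j^*$. By (10) with $a=1$,
$$\sigma^2(\phi)\le\frac12+C_\eta\sum_jw_j^{-1}\theta_j\le1.\tag{15}$$

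Fix $j$ and all vectors other than $x=x^{(j)}$, and drop the index $j$. For $l=0,1$, let $\Pi_l$ be $\pi_l^{\otimes m}$ conditioned on the event that $x$ is admissible and
$$\Big|\frac1m\sum_ix_i^+-\int x^+d\pi_l\Big|\le\eta.$$
By Chebyshev's inequality, this event has probability $1-O(D^{2s}/(\eta^2m))$, which tends to 1.

By (11), under $\Pi_l$ the contribution of the region to $E\phi(Y)$ is within $C\eta m^\alpha h$ of $m^\alpha h\int x^+d\pi_l$. For small $\eta$, the values of $E\phi(Y)$ under the two priors are thus separated by at least
$$\frac{c_0}2m^\alpha h\ge\frac{c_0\eta\theta_j}4m^{-1-\alpha}\ge2\kappa_j(n\ln n)^{-\gamma},\tag{16}$$
where $\kappa_j>0$ depends only on $j$ and $\alpha$.

We next compare the laws of the sample. First use the simplified law and the priors $\pi_l^{\otimes m}$, and condition on $Z_1,\dots,Z_n$. Let $N_i$ be the number of these points in $I_{2i}$. By (13), the likelihood ratio of their indicators with respect to $x_i=0$ is
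$$\prod_{k=1}^{N_i}\bigg(1+\frac{hx_i\zeta_k}{\sqrt{c^0_{2i}(1-c^0_{2i})}}\bigg),$$
where under $x_i=0$ the $\zeta_k$ are independent, with mean 0 and variance 1.

Products over distinct subsets of the $\zeta_k$ are orthonormal, $c^0_{2i}(1-c^0_{2i})\ge p$, and the first $D$ moments of $\pi_0$ and $\pi_1$ agree. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most
$$4\sum_{k>D}\binom{N_i}k\Big(\frac{h^2D^2}p\Big)^k.$$
Since $E\binom{N_i}k\le(en\mu/k)^k$, inequality (14) bounds its expectation by $4\sum_{k>D}(2e\eta^2)^k\le Ce^{-2D}$. The $m$ groups are conditionally independent. Hence the total variation distance between the two mixtures is at most $Cme^{-D}\le Cm/n$.

For the true laws and the priors $\Pi_0,\Pi_1$, the distance is thus at most $8\eta^3+o(1)\le1/2$. Every test between these mixtures has average error at least $1/4$. By (16), if $x^{(j)}$ has law $(\Pi_0+\Pi_1)/2$, the average of
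$$P\big(|\tilde T_{n_j}-E\phi(Y)|\ge\kappa_j(n_j\ln n_j)^{-\gamma}\big)\tag{17}$$
is at least $1/4$.

Taking $j=1$ and $n_1=n$ proves (i). For (ii), choose the $n_j$ so that $\omega_{n_j}\le\kappa_j$, and draw all the $x^{(j)}$ independently from these priors. By the reverse Fatou lemma, the upper limit of (17) as $j\to\infty$ has mean at least $1/4$. It is therefore at least $1/4$ for some realization. ∎

### 3.4. Proof of Theorem 3

The upper bound follows from Theorem 1. For the lower bound, use Section 3.2 with $D=2$ and $m=\lceil(2n)^{1/(3+2\alpha)}\rceil$ in every region. Take $x^{(j)}=0$ for $j\ge2$, and let $x=x^{(1)}$ be uniform on $\{0,1,2\}^m$. All these vectors are admissible.

Suppose that $\tilde\nu_n$ has worst-case risk at most $cn^{-\gamma}$. By (10), the indicator of any union of the intervals $J_{2i-1}$ of the first region has $\sigma\le C_\eta m\sqrt p$. Moreover, $\sqrt p/m$ is of order $n^{-\gamma}$ and $\eta mh\ge\eta^2p/2$. If $c$ is small in terms of $\alpha$ and $\eta$, then $\tilde\nu_n$ estimates the probability of every such union with mean error at most $\eta mh$.

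Put $t_i=\tilde\nu_n(J_{2i-1})/(mh)$, and reset all the $t_i$ to zero if their sum exceeds 4. By (11), $\sum_id_{2i-1}\le3mh$ for small $\eta$, so this reset has probability at most $\eta$. For $l=0,1,2$, let
$$e_l=E\sum_it_i1_{\{x_i=l\}},$$
where the expectation is over $x$ and the simplified law of the sample. The sum lies in $[0,4]$, so simplification changes its expectation by at most $16\eta^3$. Applying the error bound to $\bigcup_{x_i=l}J_{2i-1}$ and using (11), we get
$$|e_l-l/3|\le C\eta,\qquad l=0,1,2.\tag{18}$$

Let $\mathcal L_{i,l}$ be the simplified likelihood with $x_i$ replaced by $l$. For $Z_k\in I_{2i}$, let $q_k\ge p$ be the conditional probability of the observed $\delta_k$ when $x_i=1$. By (13), and since $h\le p/4$,
$$\frac{\mathcal L_{i,1}^2}{\mathcal L_{i,0}\mathcal L_{i,2}}=\prod_{Z_k\in I_{2i}}\Big(1-\frac{h^2}{q_k^2}\Big)^{-1}\le\exp(2S_i),\qquad S_i=\sum_{Z_k\in I_{2i}}\frac{h^2}{q_k^2}.$$
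When $x_i=1$, the variable $S_i$ is a sum of $n$ independent terms in $[0,4/m^2]$. By (14), its mean is at most $2n\mu h^2/p\le1/2$. Chebyshev's inequality gives $P(S_i>1)\le8/m^2$.

On $\{S_i\le1\}$ we have $\mathcal L_{i,1}\le3\sqrt{\mathcal L_{i,0}\mathcal L_{i,2}}$. Since $0\le t_i\le4$, the Cauchy–Schwarz inequality yields
$$e_1\le3\sqrt{e_0e_2}+\frac{32}m.$$
With (18), this gives $1/3-C\eta\le C\sqrt\eta+32/m$, which is false for small $\eta$ and large $n$. ∎

## 4. REFERENCES

[(Akritas, 2000)] Akritas, M. G. (2000). The central limit theorem under censoring. *Bernoulli.* 6(6):1109–1120.

[(Benchoulak et al.)] Benchoulak, H., Boukeloua, M., Messaci, F. Strong consistency of a conditional mode estimator in the presence of doubly censored data.

[(Cai and Low, 2011)] Cai, T. T., Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *The Annals of Statistics.* 39(2):1012–1041.

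[(Chang, 1990)] Chang, M. N. (1990). Weak convergence of a self-consistent estimator of the survival function with doubly censored data. *The Annals of Statistics.* 18(1):391–404.

[(Chang and Yang, 1987)] Chang, M. N., Yang, G. L. (1987). Strong consistency of a nonparametric estimator of the survival function with doubly censored data. *The Annals of Statistics.* 15(4):1536–1547.

[(Gu and Zhang, 1993)] Gu, M. G., Zhang, C.-H. (1993). Asymptotic properties of self-consistent estimators based on doubly censored data. *The Annals of Statistics.* 21(2):611–624.

[(Lepski et al., 1999)] Lepski, O., Nemirovski, A., Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields.* 113:221–253.

[(Mykland and Ren, 1996)] Mykland, P. A., Ren, J.-J. (1996). Algorithms for computing self-consistent and maximum likelihood estimators with doubly censored data. *The Annals of Statistics.* 24(4):1740–1764.

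[(Ritov and Bickel, 1990)] Ritov, Y., Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. *The Annals of Statistics.* 18(2):925–938.

[(Robins and Ritov, 1997)] Robins, J. M., Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine.* 16:285–319.

[(Stute, 1996)] Stute, W. (1996). Distributional convergence under random censorship when covariables are present. *Scandinavian Journal of Statistics.* 23(4):461–471.

[(Turnbull, 1974)] Turnbull, B. W. (1974). Nonparametric estimation of a survivorship function with doubly censored data. *Journal of the American Statistical Association.* 69:169–173.

[(van der Vaart and Wellner, 1996)] van der Vaart, A. W., Wellner, J. A. (1996). *Weak Convergence and Empirical Processes.* Springer.

[(Yang, 1994)] Yang, S. (1994). A central limit theorem for functionals of the Kaplan–Meier estimator. *Statistics & Probability Letters.* 21:337–345.
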